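# Which Sets of Ill-Posed Data Have an Eckart-Young Theorem?

Claude

*Autonomous unpublished manuscript*

**Key words:** Eckart-Young theorem, radius of metric regularity, distance to infeasibility, rank-one perturbations, normal cones, saddle-point matrices.

**AMS Subject Classification:** Primary: 49J53. Secondary: 15A60, 14P10, 53A20, 90C31.

**Abstract.** In finite dimensions, the distances of a mapping to singularity and to metric irregularity are attained by perturbations of rank one, whatever the norms. We ask which closed sets of linear mappings behave in this way, and show that they are the sets whose normal vectors all have rank at most one. For semialgebraic sets that are algebraic up to codimension two, the property is rigid: near each point of an open dense subset, such a set is of one of four kinds. Three come from the radius theorems of Dontchev, Lewis and Rockafellar. The fourth consists of the off-diagonal blocks that make a symmetric matrix singular. It yields a radius formula for nonlinear programs under perturbations of the constraint gradients.

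## 1 Introduction

Let $X$ and $Y$ be real normed spaces of finite dimensions $n$ and $m$, and give $L(X,Y)$ the operator norm. We identify the dual of $L(X,Y)$ with $Y^*\otimes X$ through $\langle b\otimes x,G\rangle=\langle b,Gx\rangle$, so that its elements have a rank.

A problem with data in $L(X,Y)$ usually has a closed set $\Sigma$ of ill-posed instances, and the distance to $\Sigma$ measures conditioning. For the singular matrices, the Eckart-Young theorem gives this distance as $1/\|A^{-1}\|$. The formula holds in arbitrary norms [11], because a nearest singular matrix can be reached by a perturbation of rank one. We take this as the defining feature.

**Definition 1.1** (Eckart-Young property). *A nonempty closed set $\Sigma\subset L(X,Y)$ has the Eckart-Young property, for given norms on $X$ and $Y$, if for every $A\in L(X,Y)$ there is $\Delta$ of rank at most one with $A+\Delta\in\Sigma$ and $\|\Delta\|=d(A,\Sigma)$.*

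The property is exceptional. It fails for the matrices of corank at least two, and it fails for the real stability radius, where rank two is generally needed [18]. Dontchev, Lewis and Rockafellar [5] nevertheless found it throughout the theory of generalized equations. In their terminology, a positively homogeneous mapping $F:X\rightrightarrows Y$ with closed graph is *singular* if $0\in F(x)$ for some $x\ne0$, and *sublinear* if its graph is convex.

**Example 1.2** (three known families). *When nonempty, the following sets have the Eckart-Young property for all norms:*

(a) *$\{G\mid F+G\text{ singular}\}$, for $F:X\rightrightarrows Y$ positively homogeneous with closed graph;*

(b) *$\{G\mid H+G^*\text{ singular}\}$, for $H:Y^*\rightrightarrows X^*$ positively homogeneous with closed graph;*

(c) *$\{G\mid F+G\text{ singular and not surjective}\}$, for $F:X\rightrightarrows Y$ sublinear with closed graph.*

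**Detail.** Parts (a) and (b) are [5, Theorem 2.6]. The set in (c) is $\mathcal P\cap\mathcal D$, where $\mathcal P$ is the singular set, of kind (a), and $\mathcal D$ is the nonsurjective set, of kind (b) by [5, Proposition 2.8]. If some $G$ lies in neither, then $\operatorname{gph}F$ is an $m$-dimensional subspace [5, Example 2.4], and $\mathcal P=\mathcal D$. Otherwise these two closed sets cover $L(X,Y)$, and a point of one that is nearest to a point outside it belongs to both. □

With $H$ a coderivative, (b) is the set of perturbations that destroy metric regularity. It underlies the radius theorem [5, Theorem 1.5]. Kind (c) underlies the distance to infeasibility [19], [5, Section 4], [2]. The radius theorems for strong subregularity and strong regularity [7] also rest on (a) and (b).

Later work has varied the regularity property [4], the spaces [9] and the structure of the perturbations [15]. Our question goes in the opposite direction: which sets have the Eckart-Young property, and does Example 1.2 list them all? The first answer involves the limiting normal cone $N_\Sigma(G)$ of [20].

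**Theorem 1.3** (rank-one criterion). *For a nonempty closed set $\Sigma\subset L(X,Y)$, the following are equivalent:*

(i) *$\Sigma$ has the Eckart-Young property for one pair of norms in which $X$ or $Y^*$ is strictly convex, for instance one Euclidean pair;*

(ii) *$\Sigma$ has the Eckart-Young property for every pair of norms;*

(iii) *every $\nu\in N_\Sigma(G)$, for every $G\in\Sigma$, has rank at most one.*

The criterion uncovers a further family. Let $Z$ be a finite-dimensional space and $S$ a quadratic form on $X\times Y^*\times Z$. Put
$$\Sigma(S)=\{G\mid \text{the form } S(x,b,z)+2\langle b,Gx\rangle\text{ is degenerate}\}.\tag{1.1}$$
For nondegenerate $S$, let $S^{-1}(\cdot,\cdot)$ be the inverse bilinear form. It is defined on the dual space, which contains $X^*$ and $Y$.

**Theorem 1.4** (a fourth radius theorem). *When nonempty, $\Sigma(S)$ has the Eckart-Young property for all norms. If $S$ is nondegenerate, then*
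$$\frac1{d(0,\Sigma(S))}=\max\Big\{|S^{-1}(a,y)|+\sqrt{S^{-1}(a,a)\,S^{-1}(y,y)}\Big\},\tag{1.2}$$
*where the maximum is over all $a\in B_{X^*}$ and $y\in B_Y$ for which the product under the root is nonnegative.*

For $S=2\langle b,Ax\rangle$ with $A$ invertible, the right side of (1.2) is $\|A^{-1}\|$. Example 2.3 will show that the sets $\Sigma(S)$ go beyond Example 1.2, even locally. Our main result is that, under an algebraic hypothesis, nothing else occurs at typical points.

**Definition 1.5** (essentially algebraic sets). *A closed semialgebraic set $\Sigma\subset L(X,Y)$ is essentially algebraic if some nonzero polynomial $P$ vanishes on $\Sigma$ and $\dim(\{P=0\}\setminus\Sigma)\le mn-2$.*

This covers every proper real algebraic set. It also allows one to discard the lower-dimensional pieces of real resultants and discriminants that come from nonreal solutions.

**Theorem 1.6** (classification). *Let $\Sigma$ be essentially algebraic and satisfy the equivalent conditions of Theorem 1.3. Then $\Sigma$ has a relatively open, dense subset near each point of which it coincides with a set of kind* (a), (b) *or* (c) *in Example 1.2, or with a set $\Sigma(S)$.*

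The conclusion is local, and we do not describe how the pieces fit together. The proof is not local: it follows affine subspaces contained in $\Sigma$ to distant points, where a cusp would produce a normal of rank two.

Two ingredients are classical. Complex hypersurfaces of a Grassmannian with rank-one conormals are called *coisotropic*, and they consist of the subspaces tangent to a projective variety. This goes back to Cayley; see [8, Chapter 4], [12], and [13] for higher codimension. Proposition 3.1 adapts that argument. Lemma 4.1 is a form of the Maschke-Pick-Berwald characterization of quadrics; see [17]. The geometry of kind (c) is studied in [1], and norm-independent solutions of nearness problems for unitarily invariant sets in [16]. To our knowledge, the converse question has not been considered, and Theorems 1.3, 1.4 and 1.6 are new.

Theorems 1.3 and 1.4 are proved in Section 2. Section 3 develops the obstruction from cusps, and Section 4 completes the classification. Section 5 applies Theorem 1.4 to nonlinear programming.

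## 2 Normal Cones and the Rank-One Criterion

A *regular normal* to $\Sigma$ at $G$ is a functional $\nu$ with $\langle\nu,G'-G\rangle\le o(\|G'-G\|)$ for $G'\in\Sigma$. The cone $N_\Sigma(G)$ consists of the limits of regular normals at points tending to $G$. It is therefore enough to check (iii) for regular normals.

On a tensor product of two finite-dimensional normed spaces, let $\|\cdot\|_\varepsilon\le\|\cdot\|_\pi$ be the injective and projective norms. They agree on tensors of rank one, and duality exchanges them. On $L(X,Y)=Y\otimes X^*$, the injective norm is the operator norm.

**Lemma 2.1** (equality of the tensor norms). *If one factor is strictly convex and $\|\tau\|_\varepsilon=\|\tau\|_\pi$, then $\tau$ has rank at most one.*

**Proof.** Write $\tau=\sum c_i\,u_i\otimes u_i'$ with unit vectors, $c_i>0$ and $\sum c_i=\|\tau\|_\pi$. Choose unit functionals with $\langle\tau,\alpha\otimes\alpha'\rangle=\|\tau\|_\varepsilon$. Then $\alpha(u_i)\alpha'(u_i')=1$ for all $i$, and after changes of sign $\alpha(u_i)=\alpha'(u_i')=1$. In the strictly convex factor, the vectors must all be equal. □

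**Proof of Theorem 1.3.** Trivially (ii) implies (i). Assume (i), and let $\nu$ be a regular normal at $G$. Choose $\Delta$ with $\|\Delta\|=1$ and $\langle\nu,\Delta\rangle=\|\nu\|_\pi$. For $t>0$ there is $\Delta_t$ of rank at most one with $\|\Delta_t\|\le t$ and $G+t\Delta-\Delta_t\in\Sigma$. Hence
$$t\|\nu\|_\pi\le\langle\nu,\Delta_t\rangle+o(t)\le t\|\nu\|_\varepsilon+o(t),$$
and Lemma 2.1 gives (iii).

Assume (iii), and suppose first that $Y$ is strictly convex. Given $A$ and $\delta>0$, let $\Delta$ minimize $\|\Delta\|+\delta\|\Delta\|_\pi$ subject to $A+\Delta\in\Sigma$. The optimality condition [20, 8.15] provides $\nu=\nu_1+\delta\nu_2\in-N_\Sigma(A+\Delta)$ with
$$\|\nu_1\|_\pi\le1,\quad\langle\nu_1,\Delta\rangle=\|\Delta\|,\qquad\|\nu_2\|_\varepsilon\le1,\quad\langle\nu_2,\Delta\rangle=\|\Delta\|_\pi .$$
As $\nu$ has rank at most one, $\|\nu\|_\pi=\|\nu\|_\varepsilon\le1+\delta$. Therefore
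$$\|\Delta\|+\delta\|\Delta\|_\pi=\langle\nu,\Delta\rangle\le(1+\delta)\|\Delta\|,$$
so $\Delta$ has rank at most one by Lemma 2.1. A cluster point of these minimizers as $\delta\searrow0$ is the perturbation required. An arbitrary norm on $Y$ is a limit of strictly convex norms, and one more passage to the limit gives (ii). □

Some restriction on the norms is needed in (i). For $X=\ell_1^n$ and $Y=\ell_\infty^m$, every hyperplane whose normal has positive entries is reached optimally by a multiple of the all-ones matrix.

**Example 2.2** (no further local restriction). *A smooth hypersurface with normals of rank one coincides, near any of its points, with a set having the Eckart-Young property.*

**Detail.** Intersect the hypersurface with a small closed coordinate box centered at the point, and add the hyperplanes spanned by the facets of the box. A regular normal to the union is normal either to the hypersurface or to one of these hyperplanes. □

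**Proof of Theorem 1.4.** Let $G\in\Sigma(S)$, and let $W$ be the null space of the form in (1.1). A vector $(x,b,z)\in W$ remains null at $G+\Delta$ whenever $\Delta x=0$ and $\Delta^*b=0$.

Suppose some nonzero vector of $W$ has $b=0$. Then $\Sigma(S)$ contains $G+\{\Delta\mid\Delta x=0\}$, so every regular normal at $G$ has the form $b'\otimes x$. The case $x=0$ is symmetric.

Otherwise $W$ projects injectively to both $X$ and $Y^*$. The linear mapping that sends $\Delta$ to the restriction of $2\langle b,\Delta x\rangle$ to $W$ is then onto the space of quadratic forms on $W$. This mapping is the derivative at $G$ of the Schur complement on $W$. Near $G$, therefore, $\Sigma(S)$ is the inverse image of the cone of degenerate forms on $W$ under a submersion taking $G$ to $0$.

If $\dim W=1$, this is a smooth hypersurface with normal $b\otimes x$. If $\dim W\ge2$, the cone is symmetric and spans the space of forms, so the only regular normal is $0$. Theorem 1.3 now applies.

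For (1.2), take $G=t\,y\otimes a$. This multiplies the determinant of $S$ by
$$(1+tS^{-1}(a,y))^2-t^2S^{-1}(a,a)S^{-1}(y,y).$$
The expression vanishes exactly when $1/t=-S^{-1}(a,y)\pm\sqrt{S^{-1}(a,a)S^{-1}(y,y)}$. Since perturbations of rank one suffice, (1.2) follows, with both sides $0$ if $\Sigma(S)$ is empty. □

**Example 2.3** (the fourth kind is needed). *Let $X$ and $Y$ be Euclidean with $m,n\ge2$, and let $S=\|x\|^2+\|b\|^2$. Then $\Sigma(S)$ consists of the matrices having $1$ as a singular value. Near any $G_0$ with $\|G_0\|=1$ and a simple largest singular value, it coincides with no set in Example 1.2.*

**Detail.** Locally $\Sigma(S)$ is the smooth hypersurface $\|G\|=1$. Let $U$ be its connected outer side, and let $G_0^*e=e'$ for top singular vectors $e,e'$.

Given $x\ne0$, choose $a\ne0$ with $a\perp x$ and $\langle a,e'\rangle\ge0$. Then $G_0+t\,e\otimes a$ agrees with $G_0$ on $x$, and it lies in $U$ for small $t>0$. Thus every set of kind (a) that contains $G_0$ meets $U$. By symmetry, so does every set of kind (b).

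In case (c), the sets $\mathcal P$ and $\mathcal D$ would therefore both meet $U$, but would be disjoint there. They are closed, and are either equal or cover the space. This contradicts the connectedness of $U$. □

## 3 Rulings and Folds

Put $E=X\times Y$ and $d=m+n$. Write $p=(x,y)$ for points of $E$ and $q=(a,b)$ for points of $E^*$. Associate with $G$ the subspace and its annihilator
$$L_G=\{(x,-Gx)\mid x\in X\},\qquad L_G^\perp=\{(G^*b,b)\mid b\in Y^*\}.$$
For $w=(p,q)$ with $\langle q,p\rangle=0$, $x\ne0$ and $b\ne0$, the *ruling*
$$R_w=\{G\mid p\in L_G,\ q\in L_G^\perp\}$$
is an affine subspace of dimension $(m-1)(n-1)$. Along any smooth family of pairs $(w,G)$ with $G\in R_w$,
$$\langle q,\delta p\rangle=-\langle b\otimes x,\delta G\rangle.\tag{3.1}$$

A *patch* is a cone $V\subset E$, with $x\neq0$ on $V$, that consists in suitable linear coordinates of the positive multiples of the points $(1,u,f(u))$. Here $u$ ranges over an open ball in $\mathbb R^{v-1}$, and $f$ is analytic and semialgebraic. Let
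$$\mathcal N=\{(p,q)\mid p\in V,\ q\perp T_pV,\ b\ne0\}.$$
This is a manifold of dimension $d$. Its tangent spaces are Lagrangian, meaning that $\langle\dot q,\dot p'\rangle$ is symmetric on them. We write $v^*$ for the rank of the projection $\mathcal N\to E^*$ at a given point.

We use the following facts from [3]. A semialgebraic set has a Whitney stratification into analytic semialgebraic manifolds, compatible with any given semialgebraic subset. The frontier of a nonempty semialgebraic set has smaller dimension than the set. Whitney's condition (a) implies that
$$N_\Sigma(G)\subset(T_G\Sigma')^\perp\quad\text{when $G$ lies in the stratum }\Sigma'.\tag{3.2}$$

For the rest of this section, $\Sigma$ is essentially algebraic and has normals of rank at most one. Let $\mathcal N_\Sigma$ be the set of $w$ such that $b\otimes x\in N_\Sigma(G)\cup-N_\Sigma(G)$ for some $G\in\Sigma\cap R_w$.

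**Proposition 3.1** (ruled structure). *We have $\dim\mathcal N_\Sigma\le d$. Moreover, every open set meeting $\Sigma$ contains a point $G_0\in\Sigma$ for which there are a patch $V$ and $w_0\in\mathcal N$, with $G_0\in R_{w_0}$ and $v^*$ constant near $w_0$, such that*
$$\Sigma\text{ coincides near $G_0$ with }\textstyle\bigcup_{w\in O}R_w\text{, for every small enough neighborhood $O$ of $w_0$ in }\mathcal N.\tag{3.3}$$
*Property (3.3) persists when $(w_0,G_0)$ is moved slightly, subject to $w_0\in\mathcal N$ and $G_0\in R_{w_0}$.*

**Proof.** Consider the triples $(G,x,b)$ such that $b\otimes x$ or its negative is a nonzero normal to $\Sigma$ at $G$. Map each triple to $w=((x,-Gx),(G^*b,b))$. Partition the triples into finitely many manifolds, each lying over one stratum of $\Sigma$ and mapped with constant rank. By (3.1) and (3.2), the form $\langle q,dp\rangle$ vanishes on the local images. These images are therefore isotropic, and have dimension at most $d$.

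Now take a part of a stratum that is open in $\Sigma$. Its nonzero normal vectors form a manifold of dimension $mn$, so the triples over it form a manifold of dimension
$$mn+1=d+(m-1)(n-1).$$
Near a point of constant rank, the image $\mathcal N_0$ has dimension at most $d$, and the fibers lie in rulings. Hence $\dim\mathcal N_0=d$, and the triples fill an open subset of $\{(w,G)\mid w\in\mathcal N_0,\ G\in R_w\}$. The triples also project openly onto $\Sigma$. This gives (3.3) and its persistence, with $\mathcal N_0$ in place of $\mathcal N$.

Move the point so that both projections of $\mathcal N_0$ have locally constant rank. Since $x$ can be rescaled, the image in $E$ is an open piece of a patch $V$. The identity $\langle q,dp\rangle=0$ gives $\mathcal N_0\subset\mathcal N$, and the two have the same dimension. □

The construction is symmetric. Passing to $-G^*$ exchanges $p$ with $q$, $m$ with $n$, and $v$ with $v^*$.

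For $w\in\mathcal N$, let $T_w$ be the tangent space of $\mathcal N$ modulo $\mathbb Rp\times\mathbb Rq$. It is a Lagrangian subspace of $\bar E\times\bar E^*$, where $\bar E=q^\perp/\mathbb Rp$. Consequently
$$T_w=\{(\dot p,\dot q)\mid\dot p\in A,\ \dot q|_A=B(\dot p,\cdot)\},\qquad A=T_pV/\mathbb Rp,$$
for a symmetric form $B$ on $A$. Counting dimensions gives
$$\operatorname{rank}B=v+v^*-d.$$
We also regard $B$ as the form $\langle\dot q,\dot p\rangle$ on $T_w$, and call a vector *null* if this vanishes.

For a curve in $\mathcal N$ through $w$, put
$$C=\langle\dot q,\ddot p\rangle-\langle\ddot q,\dot p\rangle .$$
By the Lagrangian property, $C$ depends only on the velocity. Rescaling $p$ and $q$ along the curve changes $C$ by a multiple of $\langle\dot q,\dot p\rangle$. Thus $C$ is well defined on the null vectors of $T_w$.

In the coordinates of the patch, $p=(1,u,f(u))$ and $q=(\ast,-Df(u)^*\lambda,\lambda)$. Differentiation along a line in $(u,\lambda)$ gives
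$$B=-\lambda\cdot D^2f(\dot u,\dot u),\qquad C=3\dot\lambda\cdot D^2f(\dot u,\dot u)+\lambda\cdot D^3f(\dot u,\dot u,\dot u).\tag{3.4}$$

Finally, for $G\in R_w$, let
$$\mathcal K(w,G)=\{(\dot p,\dot q)\in T_w\mid\dot p\in L_G,\ \dot q\in L_G^\perp\}.$$
Call $(\dot p,\dot q)\in T_w$ *free* if $x,\dot x$ are linearly independent and $b,\dot b$ are linearly independent.

**Lemma 3.2** (prescribing the kernel). *Suppose that $v>m$ and $v^*>n$ at $w$. Then $\mathcal K(w,G)=\{0\}$ for a dense set of $G\in R_w$. If $\theta\in T_w$ is free, null and outside the radical of $B$, then $\mathcal K(w,G)=\mathbb R\theta$ for some $G\in R_w$.*

**Proof.** Put $j=v-m$, so that $0<j<\operatorname{rank}B$. Let $\bar L\subset\bar E$ have dimension $n-1$ and satisfy $\bar L+A=\bar E$. Then $\dim(\bar L\cap A)=j$, and $T_w\cap(\bar L\times\bar L^\perp)$ projects isomorphically onto the radical of $B$ on $\bar L\cap A$. We can choose $\bar L\cap A$ so that this radical is zero.

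For $\theta=(\dot p,\dot q)$, the form induced by $B$ on $(A\cap\ker\dot q)/\mathbb R\dot p$ has rank $\operatorname{rank}B-2\ge j-1$. So $A\cap\ker\dot q$ has a $j$-dimensional subspace containing $\dot p$ on which the radical of $B$ is $\mathbb R\dot p$. Add to it a complement of $A\cap\ker\dot q$ in $\ker\dot q$. The resulting $\bar L$ satisfies $T_w\cap(\bar L\times\bar L^\perp)=\mathbb R\theta$.

Each conclusion is a Zariski-open condition on the Grassmannian of subspaces with the prescribed inclusions. So is the condition of coming from a subspace $L_G$. The latter can be met: in the second case, freeness and nullity make the equations
$$Gx=-y,\qquad G\dot x=-\dot y,\qquad G^*b=a,\qquad G^*\dot b=\dot a$$
solvable. The two conditions therefore hold together on a dense set. □

The next lemma is where the Eckart-Young property restricts the curvature of $V$.

**Lemma 3.3** (absence of folds). *Suppose the polynomial $P$ of Definition 1.5 vanishes on $R_w$ for all $w\in\mathcal N$. Let $w_0\in\mathcal N$ lie outside the closure of $\mathcal N_\Sigma\setminus\mathcal N$. If $G_0\in R_{w_0}$ and $\mathcal K(w_0,G_0)=\mathbb R\theta$ with $\theta$ free, then $C(\theta)=0$.*

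**Proof.** Suppose $C(\theta)\ne0$. Normalize the points near $w_0$ by $\langle a_0,x\rangle=\langle b,y_0\rangle=1$, for suitable fixed $a_0\in X^*$ and $y_0\in Y$. The pairs $(w,G)$ with $w$ normalized and $G\in R_w$ form a manifold $\mathcal I$ of dimension $mn-1$. Let $\gamma(w,G)=G$, let $\Pi$ be the quotient mapping of $L(X,Y)$ by $\mathbb R(y_0\otimes a_0)$, and put $\Phi=\Pi\circ\gamma$.

By (3.1), $\nu=b\otimes x$ annihilates the range of $D\gamma$. Since $\langle\nu,y_0\otimes a_0\rangle=1$, the differentials $D\Phi$ and $D\gamma$ have the same kernel, namely $\mathcal K(w,G)$. For $(\dot p,\dot q)$ in this kernel, put
$$\dot\nu=\dot b\otimes x+b\otimes\dot x .$$
Every tangent vector $(\delta p,\delta q,\delta G)$ of $\mathcal I$ satisfies
$$\langle\dot\nu,\delta G\rangle=\langle\delta q,\dot p\rangle-\langle\dot q,\delta p\rangle=0.$$
So $\dot\nu$ also annihilates the range of $D\gamma$.

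Take a curve in $\mathcal I$ through $(w_0,G_0)$ with velocity $(\theta,0)$. Differentiating $p=(x,-Gx)$ and $q=(G^*b,b)$ twice gives $\langle\dot\nu,\ddot G\rangle=-C(\theta)$. Differentiating $\langle\nu,\dot G\rangle=0$ gives $\langle\nu,\ddot G\rangle=0$. Some combination $\dot\nu-c\nu$ factors through $\Pi$. It annihilates the range of $D\Phi$, but not the second derivative of $\Phi$ along the curve.

Thus $\Phi$ has a fold [10, Chapter III]: in suitable local coordinates it is
$$(t_1,\dots,t_{k-1},t_k)\mapsto(t_1,\dots,t_{k-1},t_k^2).$$
Let $\mathcal F$ be a small semialgebraic piece of its singular set. Then $\Phi$ is open at no point of $\mathcal F$, and $\Omega=\gamma(\mathcal F)$ is a submanifold of codimension two in $L(X,Y)$. The normal space of $\Omega$ is spanned by $\nu$ and $\dot\nu$. The kernel remains free along $\mathcal F$, so every $\dot\nu+c\nu$ has rank two.

Off the singular set, $\gamma$ is an immersion whose local images are hypersurfaces in $\{P=0\}$. By Definition 1.5 and closedness they lie in $\Sigma$, and hence so does $\Omega$. Stratify $\Sigma$ compatibly with $\Omega$, and choose $(w_1,G_1)\in\mathcal F$ with $G_1$ in a stratum that is open in $\Omega$. By (3.2) and the rank-one hypothesis,
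$$N_\Sigma(G_1)\subset\mathbb R(b_1\otimes x_1).\tag{3.5}$$

We draw two conclusions from (3.5). First, no nonzero normal at $G_1$ factors through $\Pi$. By the Mordukhovich criterion [20, 9.43], the restriction $\Pi|_\Sigma$ is metrically regular at $G_1$, and in particular open there.

Second, $\Sigma$ has empty interior, so it has a nonzero normal at each of its points. As $G\to G_1$ in $\Sigma$, these normals, once normalized, tend to $b_1\otimes x_1$ by (3.5). Thus $G\in R_w$ for some normalized $w\in\mathcal N_\Sigma$ tending to $w_1$. By the choice of $w_0$, this $w$ belongs to $\mathcal N$. So $\gamma$ maps every neighborhood of $(w_1,G_1)$ onto a set containing a neighborhood of $G_1$ in $\Sigma$.

Together, the two conclusions make $\Phi$ open at $(w_1,G_1)$, a contradiction. □

**Proposition 3.4** (vanishing of the cubic form). *Suppose $P$ vanishes on $R_w$ for all $w\in\mathcal N$. Let $O\subset\mathcal N$ be a nonempty open set on which $v>m$, $v^*>n$ and $B$ is indefinite. Then, on a nonempty open subset of $O$, the form $C$ vanishes on all null vectors.*

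**Proof.** Since $\dim\mathcal N_\Sigma\le d$, the closure of $\mathcal N_\Sigma\setminus\mathcal N$ meets $\mathcal N$ in a set of dimension less than $d$. Shrink $O$ to avoid that set and to make $\operatorname{rank}B$ constant. By Lemmas 3.2 and 3.3, $C$ vanishes on all free null vectors outside the radical.

The vectors that are not free form two subspaces of $T_w$, given by $\dot x\in\mathbb Rx$ and by $\dot b\in\mathbb Rb$. If the first were all of $T_w$, then $A$ would lie in the image of $\{0\}\times b^\perp$, forcing $v\le m$. So the first subspace is proper, and by symmetry so is the second.

If $\operatorname{rank}B\ge3$, no open piece of the null cone lies in a hyperplane, and the assertion follows by density. If $\operatorname{rank}B=2$, then $v=m+1$ and the null cone is a union of two hyperplanes. Density works on each of them, unless it is one of the two subspaces above.

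By semialgebraicity and symmetry, it remains to treat the case where $H=\{\dot x\in\mathbb Rx\}$ is a null hyperplane throughout an open set. Normalize $x$ and $b$ as in Lemma 3.3. The level sets of $x$ are then hypersurfaces with tangent spaces $H$.

The image of $H$ in $A$ has dimension $m-1$, so it is all of $\{0\}\times b^\perp$. Since $B$ vanishes on $H\times H$, every vector of $H$ satisfies $\langle\dot b,\dot y'\rangle=0$ for all $\dot y'\in b^\perp$. With the normalization, this gives $\dot b=0$. Hence both $x$ and $b$ are constant on a level set, and every term of $C$ vanishes along curves in it. □

## 4 Quadrics and the Classification

A polynomial that vanishes on the null cone of an indefinite quadratic form is divisible by that form. Indeed, the form is either irreducible and changes sign, or is a product of two independent linear forms. We use this fact repeatedly.

**Lemma 4.1** (recognizing a quadric). *Let $g$ be analytic on a ball, with $D^2g$ of rank at least two everywhere.*

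(i) *If $\varphi$ is analytic and $D^2\varphi=c(u)D^2g$, then $c$ is constant.*

(ii) *If $D^2g$ is everywhere indefinite and $D^3g$ vanishes on its null cone, then the graph of $g$ lies in the nonsingular part of a quadric.*

**Proof.** Write $\beta=D^2g$. In (i), the tensor $D^3\varphi-cD^3g=dc\otimes\beta$ is symmetric. If $dc\ne0$ at some point, this forces $\operatorname{rank}\beta\le1$ there.

In (ii), there is an analytic one-form $\ell$ with
$$D^3g(\xi,\xi,\xi)=3\ell(\xi)\beta(\xi,\xi).\tag{4.1}$$
At a fixed $u$, consider the quartic $\rho(\xi)=\tfrac1{12}D^4g(\xi,\xi,\xi,\xi)-\ell(\xi)^2\beta(\xi,\xi)$. Differentiate (4.1) with respect to $u$ in a direction $\zeta$, and use the polarized form of (4.1). The result is
$$D\rho(\xi)\zeta=\beta(\xi,\xi)\,\big[(\partial_\zeta\ell)(\xi)-\ell(\zeta)\ell(\xi)\big].$$
By Euler's identity, $\rho=\beta\rho_1$ for a quadratic form $\rho_1$. Since $D\rho$ vanishes on the null cone, so does $\rho_1$. Hence $\rho$ is a multiple of $\beta^2$, and the bracket equals $\kappa(u)\beta(\xi,\zeta)$ for a scalar $\kappa(u)$.

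In particular $\ell$ is closed, so $\ell=-d\varphi/\varphi$ for some $\varphi>0$. The identity for the bracket becomes $D^2\varphi=-\kappa\varphi\,D^2g$. By (i), $\varphi=cg+\alpha$ with $c$ constant and $\alpha$ affine. For $h=\tfrac c2g^2+\alpha g$ we obtain
$$D^3h(\xi,\xi,\xi)=\varphi\,D^3g(\xi,\xi,\xi)+3\,d\varphi(\xi)\,\beta(\xi,\xi)=0 .$$
So $h$ is a polynomial of degree at most two. The graph of $g$ lies in the quadric $\tfrac c2z^2+\alpha(u)z-h(u)=0$, and the $z$-derivative of this equation along the graph is $\varphi\neq0$. □

**Proof of Theorem 1.6.** The set of points having the asserted property is relatively open, so only density is at issue. Take $G_0$, $V$ and $w_0=(p_0,q_0)$ from Proposition 3.1. We may shrink $V$ and move $(w_0,G_0)$ slightly. Write $L_0=L_{G_0}$.

*Case 1: $v\le m$.* Move $G_0$ within $R_{w_0}$ so that $L_0\cap T_{p_0}V=\mathbb Rp_0$. This is possible because $(n-1)+(v-1)\le\dim\bar E$. Let $K$ be the closed cone over a small compact neighborhood of $p_0$ in $V$, so small that $L_0\cap K=\mathbb R_+p_0$.

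If $G$ is near $G_0$ and $L_G$ meets $K\setminus\{0\}$, it does so at a point $p\in V$ near $p_0$. The space $(L_G+T_pV)^\perp$ has the same dimension $m+1-v$ as at the base point, so it contains some $q$ near $q_0$. By (3.3), $G\in\Sigma$. Conversely, (3.3) shows that $L_G$ meets $K\setminus\{0\}$ for every $G\in\Sigma$ near $G_0$. Thus $\Sigma$ is locally of kind (a), with $\operatorname{gph}F=K$.

*Case 2: $v^*\le n$.* By symmetry, $\Sigma$ is locally of kind (b).

*Case 3: $v>m$ and $v^*>n$.* We first extend the rulings. Shrink $V$ and fix $p\in V$. The pairs $(q,G)$ with $(p,q)\in\mathcal N$ and $G\in R_{(p,q)}$ form an analytic manifold. It is either connected or has two components exchanged by $q\mapsto-q$. By (3.3), $P$ vanishes on a nonempty open subset of it, and hence on all of it. Proposition 3.4 is therefore available on the whole of $\mathcal N$.

Next we claim that, for each $u$, the forms $\lambda\cdot D^2f(u)$ span a space of dimension at most one. Suppose not. A two-dimensional space of quadratic forms contains an indefinite one, since otherwise its unit circle would split into two disjoint closed sets, the positive and the negative semidefinite forms. So there is a nonempty open set of pairs $(u,\lambda)$ where the claim fails at $u$ and $B$ is indefinite.

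By analyticity, on a dense open set of pairs we have $b\ne0$ and $\operatorname{rank}B$ is at least its value at $w_0$. There $v^*>n$. Proposition 3.4 and (3.4), with $\dot\lambda$ arbitrary, now give a pair in our open set at which every component of $D^2f(u)$ vanishes on the null cone of $B$. Every component is then a multiple of $B$, a contradiction.

Put $g=\lambda_0\cdot f$, where $\lambda_0$ belongs to $q_0$. Near the base point, $D^2g$ has constant rank, at least two. By the claim and Lemma 4.1(i), each component of $f$ is a constant multiple of $g$ plus an affine function. After shrinking $V$ and changing coordinates, $V$ is therefore the cone over the points $(1,u,g(u))$ of a subspace $M\subset E$. It is a hypersurface in $M$, and $q_0|_M\ne0$. The signature of $D^2g$ is locally constant, which leaves two possibilities.

*Case 3a: $D^2g$ is semidefinite.* We may take $g$ convex. By Lemma 3.2, move $G_0$ so that $\mathcal K(w_0,G_0)=\{0\}$. Then $L_0+T_{p_0}V=q_0^\perp$, and $B$ is definite on $(L_0\cap T_{p_0}V)/\mathbb Rp_0$.

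Let $K\subset M$ be the closed convex cone generated by the points $(1,u,z)$ with $z\ge g(u)$ and $u$ in a small closed ball about the base point. Choose the sign of $q_0$ so that it belongs to the polar cone $K^\circ\subset E^*$. We check that
$$L_0\cap K=\mathbb R_+p_0,\qquad L_0^\perp\cap K^\circ=\mathbb R_+q_0.\tag{4.2}$$
A second ray in $L_0\cap K\subset q_0^\perp$ would give a segment from $p_0$ along which $g$ is affine, contradicting the definiteness of $B$. An element of $L_0^\perp\cap K^\circ$ supports $K$ at $p_0$, so it annihilates $L_0+T_{p_0}V=q_0^\perp$. This proves (4.2).

Let $\operatorname{gph}F=K$. Then $F+G$ is singular and not surjective exactly when there are nonzero $p\in L_G\cap K$ and $q\in L_G^\perp\cap K^\circ$. For $G$ near $G_0$, (4.2) and compactness show that such a pair, suitably scaled, is near $w_0$. Since $q$ supports $K$ at $p$ and $q|_M\ne0$, the pair belongs to $\mathcal N$. Conversely, every $w\in\mathcal N$ near $w_0$ lies in $K\times K^\circ$. By (3.3), $\Sigma$ is locally of kind (c).

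*Case 3b: $D^2g$ is indefinite.* By Proposition 3.4 and (3.4), after a small move of $w_0$, Lemma 4.1(ii) applies. Near $p_0$, therefore, $V$ is the zero set of a quadratic form $Q$ on $M$ with $Q(p_0,\cdot)\ne0$. Scale $Q$ so that $w_0$ belongs to the subspace
$$T_Q=\{(p,q)\mid p\in M,\ q|_M=Q(p,\cdot)\}.$$
Near $w_0$, up to rescaling of $q$, the manifold $\mathcal N$ is the smooth hypersurface $\langle q,p\rangle=0$ of $T_Q$.

Move $G_0$ so that $\mathcal K(w_0,G_0)=\{0\}$. An element of $T_Q\cap(L_0\times L_0^\perp)$ is tangent to that hypersurface at $w_0$, so it lies in $\mathbb Rp_0\times\mathbb Rq_0$. As $(p_0,0)\notin T_Q$, the intersection is $\mathbb Rw_0$.

For $G$ near $G_0$, any nonzero element of $T_Q\cap(L_G\times L_G^\perp)$ can thus be scaled to lie near $w_0$, and it then belongs to $\mathcal N$. By (3.3), $\Sigma$ coincides near $G_0$ with
$$\{G\mid T_Q\cap(L_G\times L_G^\perp)\ne\{0\}\}.\tag{4.3}$$

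Finally, write $M=\ker\Lambda$ with $\Lambda$ linear and surjective, and extend $Q$ to $E$. With $z=(y,\mu)$ and $p=(x,y)$, define
$$S(x,b,z)=-Q(p,p)+2\langle b,y\rangle-2\langle\mu,\Lambda p\rangle .$$
The null space of $S+2\langle b,Gx\rangle$ is given by
$$y+Gx=0,\qquad\Lambda p=0,\qquad Q(p,\cdot)+\Lambda^*\mu=(G^*b,b).$$
It is isomorphic to the intersection in (4.3). Hence the set (4.3) is $\Sigma(S)$. □

## 5 Application to Nonlinear Programming

Consider the problem
$$\text{minimize }\psi_0(z)\quad\text{subject to}\quad\psi_i(z)=0\ \ (i\le r),\qquad\psi_i(z)\le0\ \ (r<i\le m),\tag{5.1}$$
with $\mathcal C^2$ functions on $\mathbb R^n$. Put $\psi=(\psi_1,\dots,\psi_m)$ and $\Lambda=\mathbb R^r\times\mathbb R_+^{m-r}$. The Karush-Kuhn-Tucker pairs are the zeros of
$$F(z,\lambda)=\big(\nabla\psi_0(z)+D\psi(z)^*\lambda,\ -\psi(z)\big)+N_{\mathbb R^n\times\Lambda}(z,\lambda).$$
Fix such a pair $(\bar z,\bar\lambda)$. Let $H$ be the Hessian of the Lagrangian in $z$ at this pair, and let $J=D\psi(\bar z)$.

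The radius computed in [5, Section 5] allows arbitrary linear perturbations of $F$, and most of these do not come from any nonlinear program. Here we perturb the program itself. For $G\in L(\mathbb R^n,\mathbb R^m)$, replace $\psi$ by $\psi+G(\cdot-\bar z)$ and $\psi_0$ by $\psi_0-\langle\bar\lambda,G(\cdot-\bar z)\rangle$. This preserves the pair $(\bar z,\bar\lambda)$ and the matrix $H$, and changes $J$ to $J+G$. Call the resulting mapping $F_G$.

Let $\mathcal J$ be the family of sets $I$ of active indices that contain all equality indices and all indices with $\bar\lambda_i>0$. We use a known criterion: $F$ is metrically regular at $(\bar z,\bar\lambda)$ for $0$ if and only if the determinants
$$\det\begin{pmatrix}H&J_I^*\\-J_I&0\end{pmatrix},\qquad I\in\mathcal J,\tag{5.2}$$
are nonzero and have a common sign. This is Kojima's characterization of strong stability [14], combined with the equivalence of metric and strong regularity for such systems [6].

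**Theorem 5.1** (radius for the constraint gradients). *Suppose $F$ is metrically regular at $(\bar z,\bar\lambda)$ for $0$. Give $\mathbb R^n$ and $\mathbb R^m$ any norms, and let $\varrho$ be the infimum of $\|G\|$ over all $G$ for which $F_G$ is not metrically regular there. Write*
$$\begin{pmatrix}H&J_I^*\\J_I&0\end{pmatrix}^{-1}=\begin{pmatrix}U_I&V_I\\V_I^*&W_I\end{pmatrix}.$$
*Then*
$$\frac1\varrho=\max_{I\in\mathcal J}\ \max_{a,y}\Big\{|\langle a,V_Iy_I\rangle|+\sqrt{\langle a,U_Ia\rangle\langle y_I,W_Iy_I\rangle}\Big\},\tag{5.3}$$
*where $a$ and $y$ range over the unit balls of $(\mathbb R^n)^*$ and $\mathbb R^m$, subject to the product under the root being nonnegative. If $\varrho$ is finite, it is attained by a perturbation of rank one.*

**Proof.** Let $\Sigma_I$ be the set of $G$ for which the determinant in (5.2) vanishes when $J$ is replaced by $J+G$. Regularity fails on each $\Sigma_I$. If it fails at $G$, then by continuity some determinant vanishes on the segment from $0$ to $G$. Hence $\varrho=\min_Id(0,\Sigma_I)$.

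Membership in $\Sigma_I$ depends only on the rows $G_I$. In terms of these rows, $\Sigma_I$ is the set $\Sigma(S)$ for $S(x,b)=\langle x,Hx\rangle+2\langle b,J_Ix\rangle$. Give $\mathbb R^I$ the quotient norm. Restriction to the rows in $I$ does not increase the operator norm, and a mapping of rank one into $\mathbb R^I$ lifts to one of rank one with the same norm. Theorem 1.4 now gives (5.3) and the attainment. □

This radius can be much larger than the unstructured one. For a single variable and a single equality constraint with $J\neq0$, formula (5.3) gives $\varrho=|J|$, whatever the value of $H$. The Euclidean radius of metric regularity of $F$ is asymptotic to $J^2/|H|$ as $|H|\to\infty$.
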